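# Quantum Rényi Differential Privacy: What Hypothesis Tests Can Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy limits the power of hypothesis tests on the output of a computation. For a pair of classical outputs, the optimal tests determine every Rényi divergence. Hirche, Rouzé and Stilck França left the quantum version of this link open, and observed that Rényi privacy defined through measurements does not compose additively.

For finite-dimensional states and orders $1<\alpha<\infty$, we bound the sandwiched Rényi divergence by an integral of hockey-stick divergences. The bound does not depend on the dimension and is an equality whenever the first state is pure. For every symmetric trade-off curve, we determine the worst-case sandwiched privacy parameter within an additive $\frac{\alpha}{\alpha-1}\log 9$. For $k$ channels on product inputs, we determine the worst-case measured parameter within an additive $O_\alpha(k)$, in terms of a convolution of their curves. Measured Rényi privacy turns out to have no dimension-free composition theorem at a fixed order: $k$ copies of a channel with output dimension $d$ can have parameter at most $\epsilon$ while $k+1$ copies have parameter at least $\frac1k\log d-O_{\alpha,k,\epsilon}(1)$.

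## I. Introduction

A privacy guarantee should say what an observer can learn, and it should survive when several outputs are released together. Classically, the first need is met by hypothesis testing [2] and the second by Rényi divergences [3]. The two descriptions are closely linked [4]. In particular, the optimal error probabilities for two distributions determine all of their Rényi divergences.

Hirche, Rouzé and Stilck França [1] developed both descriptions for quantum channels. They characterized $(\epsilon,\delta)$-differential privacy by the hockey-stick divergence $E_\gamma(\rho\|\sigma)=\operatorname{Tr}(\rho-\gamma\sigma)^+$. They also introduced quantum Rényi differential privacy, which follows from pure privacy and implies approximate privacy. They argued for the sandwiched divergence over the measured one, since the latter is not subadditive, and left a hypothesis testing account of Rényi privacy to future work [1, Sections V-B and V-C].

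We ask how far these statements can be improved. Which guarantees against tests, weaker than pure privacy, still imply quantum Rényi privacy? Does the measured definition compose with some worse parameter?

Later work gives part of the picture. Frenkel [5] showed that hockey-stick divergences determine the relative entropy. Hirche and Tomamichel [6] used them to define a Rényi divergence, studied further in [7]–[9], which bounds the sandwiched one from below for $\alpha>1$. A privacy certificate needs a bound from above. Pinching gives one that depends on the dimension, and universal comparisons with smoothed divergences are studied in [10], [11]. We know of no earlier upper bound that is exact for pure states and uses only hockey-stick divergences. Composition theorems on product inputs are known for operator moments of the privacy loss [12] and, in sharp form, for a single $(\epsilon,\delta)$ guarantee per channel [13]. Here we assume an entire trade-off curve.

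Our results are organized as follows.

- Section II encodes the optimal tests in the spectrum of a family of positive operators.
- Section III proves that, for $1<\alpha<\infty$,
$$\tilde D_\alpha(\rho\|\sigma)\le\frac{\alpha}{\alpha-1}\log\left[\frac{\sin(\pi/\alpha)}{\pi/\alpha}\int_0^\infty\left(\frac{E_\gamma(\rho\|\sigma)}{\gamma}\right)^{1/\alpha}d\gamma\right],$$
with equality for pure $\rho$. It then constructs nearly extremal states for every symmetric trade-off curve.
- Section IV determines the worst-case measured Rényi privacy of a composition on product inputs, up to an $\alpha$-dependent constant per channel. It also shows that privacy can break down at any prescribed number of copies.
- Section V extends the inequality to orders in $(1/2,1)$, recovers Frenkel's formula as its derivative at $\alpha=1$, and treats the Petz and geometric divergences.

**Notations.** Hilbert spaces are finite-dimensional and logarithms are natural. A test is an operator $0\le M\le I$. We write $\{A>\gamma\}$ for the spectral projection of $A$ onto $(\gamma,\infty)$. Unless stated otherwise, $1<\alpha<\infty$ and
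$$s=1-\frac1\alpha,\qquad c_s=\frac{\sin\pi s}{\pi},\qquad u(t)=\min\{1,t\}.$$
The sandwiched and measured divergences are given by
$$e^{s\tilde D_\alpha(\rho\|\sigma)}=\|\rho^{1/2}\sigma^{-s}\rho^{1/2}\|_\alpha,\qquad e^{sD_{M,\alpha}(\rho\|\sigma)}=\sup\Big(\sum_x p_x^\alpha q_x^{1-\alpha}\Big)^{1/\alpha},$$
where $p,q$ are the outcome distributions of a POVM on $\rho,\sigma$. Both are infinite unless $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$.

Integrals without limits run over $(0,\infty)$. For functions, $\|\cdot\|_\alpha$ is the norm of $L^\alpha(dt)$. The letter $C$ denotes constants that depend only on $\alpha$ and may change between lines.

## II. Hypothesis tests as a spectrum

We first fix the form of a guarantee against tests.

**Definition II.1.** A *privacy curve* is a continuous, concave, nondecreasing function $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$ that is symmetric, meaning that $p\le f(q)$ implies $1-q\le f(1-p)$. We set $f=1$ on $[1,\infty)$. A pair of states $(\rho,\sigma)$ is *$f$-private* if $\operatorname{Tr}M\rho\le f(\operatorname{Tr}M\sigma)$ for all tests $M$.

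This is the definition of Dong, Roth and Su [2], with trade-off function $1-f$, imposed on every measurement. Using the test $I-M$ shows that $(\sigma,\rho)$ is then $f$-private too. We require $f(0)=0$ because otherwise even classical Rényi divergences can be infinite.

A channel is $f$-private if its outputs on all neighbouring inputs are. Every pair of states arises from a channel with two orthogonal neighbouring inputs, so it suffices to study pairs.

For a pair $(\rho,\sigma)$ and $\gamma,t>0$, define
$$T(\gamma)=\frac{E_\gamma(\rho\|\sigma)}{\gamma},\qquad g(t)=\max_{0\le M\le I}\frac{\operatorname{Tr}M\rho}{\operatorname{Tr}M\sigma+t},$$
$$K(t)=\rho^{1/2}(\sigma+t)^{-1}\rho^{1/2},\qquad P_\gamma(t)=\{K(t)>\gamma\}.$$
Let $t_1(\gamma)\ge t_2(\gamma)\ge\cdots$ be the positive eigenvalues of $\rho/\gamma-\sigma$, padded with zeros. Their sum is $T(\gamma)$.

The next lemma is the Birman–Schwinger counting argument, familiar from proofs of Lieb–Thirring inequalities [14, Chapter 4]. Identity (1) in its proof is equivalent to the known trace formula for the hockey-stick Rényi divergence [7], [8].

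**Lemma II.2.** *The following hold.*

1. *We have $g(t)>\gamma$ if and only if $t<T(\gamma)$. Also $T(g(t))=t$.*
2. *We have $\operatorname{rank}P_\gamma(t)=\#\{j:t<t_j(\gamma)\}$, so $\int\operatorname{Tr}P_\gamma(t)\,dt=T(\gamma)$.*
3. *If $\rho=|v\rangle\langle v|$, then $g(t)=\langle v|(\sigma+t)^{-1}|v\rangle$. This holds for unnormalized $v$ as well.*
4. *We have $e^{sD_{M,\alpha}(\rho\|\sigma)}\le(\alpha-1)^{1/\alpha}\|g\|_\alpha$.*

*Proof.* The first item follows from $E_\gamma(\rho\|\sigma)=\max_M\operatorname{Tr}M(\rho-\gamma\sigma)$.

The nonzero eigenvalues of $K(t)$ are those of $(\sigma+t)^{-1/2}\rho(\sigma+t)^{-1/2}$. By Sylvester's law of inertia, the number exceeding $\gamma$ equals the number of positive eigenvalues of $\rho-\gamma(\sigma+t)$. This proves the second item.

If $\rho$ has rank one, then $T=t_1$. The first two items now show that $g(t)$ is the nonzero eigenvalue of $K(t)$, which proves the third.

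They also give
$$\int\operatorname{Tr}K(t)^\alpha\,dt=\int\alpha\gamma^{\alpha-1}T(\gamma)\,d\gamma=\int g(t)^\alpha\,dt.\tag{1}$$
For classical distributions the left side equals $\sum_xp_x^\alpha q_x^{1-\alpha}/(\alpha-1)$. Measuring the pair cannot increase $g$, so the fourth item follows. ∎

For an $f$-private pair, concavity gives $f(q)\le f(t)\max\{1,q/t\}$ and hence
$$g(t)\le f(t)/t.\tag{2}$$

## III. Rényi differential privacy from tests

Lemma II.2 says that the eigenvalues of $K(t)$, collected over all $t$, have the same distribution as $g$. A rearrangement argument of Hardy–Littlewood type turns this into our first main result.

**Theorem III.1.** *For all states $\rho,\sigma$ and $1<\alpha<\infty$,*
$$e^{s\tilde D_\alpha(\rho\|\sigma)}\le\frac{c_s}{1-s}\int T(\gamma)^{1-s}\,d\gamma=c_s\int g(t)\,t^{-s}\,dt.\tag{3}$$
*Equality holds whenever $\rho$ is pure.*

*Proof.* By Lemma II.2, both expressions on the right equal $c_s$ times the integral of $t^{-s}$ over $\{(t,\gamma):t<T(\gamma)\}$. If the support condition fails, $E_\gamma$ stays bounded away from zero and all terms are infinite. We may therefore assume $\sigma>0$.

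By Hölder duality, there is a state $\tau$ for which the left side of (3) equals $\operatorname{Tr}\tau^s\rho^{1/2}\sigma^{-s}\rho^{1/2}$. Since
$$x^{-s}=c_s\int\frac{t^{-s}}{x+t}\,dt,\tag{4}$$
this is $c_s\int\operatorname{Tr}[(\tau/t)^sK(t)]\,dt$. Decompose both operators into projections:
$$K(t)=\int P_\gamma(t)\,d\gamma,\qquad(\tau/t)^s=\int\{\tau>t/m\}\,s\,m^{-s-1}\,dm.$$
The trace of a product of two projections is at most either rank. Moreover $\int\operatorname{Tr}\{\tau>t/m\}\,dt=m$. Thus
$$\int\operatorname{Tr}\big[\{\tau>t/m\}P_\gamma(t)\big]\,dt\le\min\{m,T(\gamma)\}.$$
Integration against $s\,m^{-s-1}dm$ gives $T(\gamma)^{1-s}/(1-s)$, and integration over $\gamma$ proves (3).

If $\rho=|v\rangle\langle v|$, both sides equal $\langle v|\sigma^{-s}|v\rangle$ by Lemma II.2 and (4). ∎

For fixed $\sigma>0$, both sides of (3) are continuous in $\rho$, so full-rank pairs come arbitrarily close to equality.

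One consequence is that measured Rényi privacy implies sandwiched Rényi privacy at every smaller order.

**Corollary III.2.** *For $1<\alpha<\beta<\infty$,*
$$\tilde D_\alpha(\rho\|\sigma)\le D_{M,\beta}(\rho\|\sigma)+\frac1s\log\left[\frac{c_s}{s(1-s)}\,\frac{\beta-1}{\beta-\alpha}\right].$$

*Proof.* Let $\epsilon=D_{M,\beta}(\rho\|\sigma)<\infty$. If a test has acceptance probabilities $p>\gamma q$, then $p\le\gamma^{1-\beta}p^\beta q^{1-\beta}$. Hence $E_\gamma\le\min\{1,(e^\epsilon/\gamma)^{\beta-1}\}$. Insert this into (3) and split the integral at $\gamma=e^\epsilon$. ∎

We next construct states that nearly attain the bound for any prescribed curve. They add to $\sigma$ a single vector that is spread coherently over many of its eigenvalues. For $J\ge1$, let
$$\sigma_J=2^{-J}|0\rangle\langle0|+\sum_{j=1}^J2^{-j}|j\rangle\langle j|.$$

**Lemma III.3.** *For every privacy curve $f$ and every $J$, there are $\mu_1,\dots,\mu_J\ge0$ with the following properties. Put*
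$$G_J(t)=\sum_j\mu_j\,u(2^jt),\qquad|v\rangle=\frac12\sum_j\sqrt{\mu_j}\,|j\rangle,\qquad\eta=\langle v|v\rangle.$$
*Then $\rho_J=(1-\eta)\sigma_J+|v\rangle\langle v|$ is a state, the pair $(\rho_J,\sigma_J)$ is $f$-private, and*
$$f(t)\le u(t)+2G_J(t)\qquad\text{for }t\ge2^{-J}.\tag{5}$$
*The number $\eta$ does not depend on $J$ and is positive unless $f=u$.*

*Proof.* Let $\Delta=f-u$ and $\phi(t)=\max_{x\le t}\Delta(x)$. On $[0,1]$, the function $\Delta$ is concave and vanishes at both ends. Thus $\phi$ is concave and nondecreasing, and
$$\phi(q)\le2\Delta(q)\quad(q\le\tfrac12),\qquad\Delta(q)\ge2(1-q)\Delta(\tfrac12)\quad(\tfrac12\le q\le1).$$

Let $G_J$ interpolate $\phi$ linearly at $0,2^{-J},\dots,2^{-1}$ and stay constant afterwards. It is concave and nondecreasing, so it has the stated form. Concavity gives $G_J\le\phi$ everywhere and $G_J\ge\phi/2$ on $[2^{-J},\infty)$. This proves (5). Also $\eta=\phi(1/2)/4\le\Delta(1/2)/2$, which gives the claims about $\eta$ and shows that $\rho_J$ is a state.

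Take a nonzero test $M$ and let $q=\operatorname{Tr}M\sigma_J$. If $q\le1/2$, the third item of Lemma II.2 with $t=q$ gives
$$\langle v|M|v\rangle\le\frac{2q}{4}\sum_j\frac{\mu_j}{2^{-j}+q}\le\frac{G_J(q)}2\le\Delta(q).$$
So $\operatorname{Tr}M\rho_J\le f(q)$. If $q\ge1/2$, then $\operatorname{Tr}M\rho_J\le q+\eta(1-q)\le f(q)$. ∎

Define the linear functional
$$\Lambda_s(f)=s(1-s)\int f(t)\,t^{-s-1}\,dt.$$
It maps $t\mapsto u(t/x)$ to $x^{-s}$.

**Theorem III.4.** *For every privacy curve $f$ and $1<\alpha<\infty$,*
$$\tfrac19\,\Lambda_s(f)\le\sup e^{s\tilde D_\alpha(\rho\|\sigma)}\le\Lambda_s(f),$$
*where the supremum is over $f$-private pairs of all finite dimensions.*

*Proof.* By concavity, $f(q)=\int u(q/x)\,d\mu(x)$ for the positive measure $d\mu=-x\,df'(x)$. Since $u(q/x)/(q+t)\le1/(x+t)$, an $f$-private pair satisfies $g(t)\le\int(x+t)^{-1}d\mu(x)$. By (3) and (4), the supremum is at most $\int x^{-s}d\mu=\Lambda_s(f)$.

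For the pair in Lemma III.3, the inequality $\rho_J\ge|v\rangle\langle v|$ gives
$$e^{s\tilde D_\alpha(\rho_J\|\sigma_J)}\ge\langle v|\sigma_J^{-s}|v\rangle=\tfrac14\Lambda_s(G_J).$$
By (5) and Fatou's lemma, $\Lambda_s(f)\le1+2\liminf_J\Lambda_s(G_J)$. The supremum is also at least one, and the lower bound follows. ∎

## IV. Applications to composition

Now run $k$ channels on product inputs, with each pair of input factors neighbouring, as in [1]. The observer may measure all outputs jointly. Define
$$(F*H)(t)=\int F(x)H(t/x)\,\frac{dx}{x},\qquad N_\alpha(F)=\left(\int\Big(\frac{F(t)}t\Big)^\alpha dt\right)^{1/\alpha}.$$
Multiplication by a power of $t$ distributes over this convolution, and $N_\alpha(F)$ is the norm of $t^{-s}F$ in $L^\alpha(dt/t)$.

**Theorem IV.1.** *For $1<\alpha<\infty$ there is a constant $C=C(\alpha)$ such that, for all $k\ge1$ and all privacy curves $f_1,\dots,f_k$,*
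$$C^{-k}N_\alpha(f_1*\cdots*f_k)\le\sup e^{sD_{M,\alpha}(\otimes_i\rho_i\|\otimes_i\sigma_i)}\le C^kN_\alpha(f_1*\cdots*f_k).$$
*The supremum is over $f_i$-private pairs $(\rho_i,\sigma_i)$ of all finite dimensions, and the three terms may be infinite.*

For commuting pairs, additivity and (2) bound the middle term by $C^k\prod_iN_\alpha(f_i)$. In the quantum case this product of norms is replaced by the norm of a convolution, which can be infinite even when each factor has finite norm. Convolutions of this kind appear in O'Neil's rearrangement bounds for tensor products [15].

### A. The upper bound

The projections $P_\gamma(t)$ need not commute for different $t$. We compare them with nested projections through integer moments, a device also used by Alhejji and Knill [16].

**Proposition IV.2.** *Let $\sigma_1,\dots,\sigma_k>0$. Let $g_i$ be the function associated with $(\rho_i,\sigma_i)$, and $g$ the one associated with their tensor product. Then*
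$$\|g\|_\alpha\le C^k\|g_1*\cdots*g_k\|_\alpha.$$

*Proof.* Put $r_x(t)=1/(x+t)$. Since the logarithmic mean is at most the arithmetic mean,
$$(r_x*r_y)(t)=\frac{\log(xy/t)}{xy-t}\ge r_{xy}(t).$$
Iterate this in a product eigenbasis of the $\sigma_i$ and conjugate by $\otimes_i\rho_i^{1/2}$. With tensor products understood in convolutions of operators, we obtain
$$K(t)\le(K_1*\cdots*K_k)(t)=\int_{(0,\infty)^k}X_{\vec\gamma}(t)\,d\vec\gamma,\qquad X_{\vec\gamma}=P_{1,\gamma_1}*\cdots*P_{k,\gamma_k}.\tag{6}$$

Fix $\vec\gamma$. Let $t_{ij}$ be the numbers $t_j(\gamma_i)$ for the $i$th pair, and set $V(\vec\gamma)=\prod_iT_i(\gamma_i)$. Let $y$ be the $k$-fold convolution of $\mathbf 1_{(0,1)}$, so that
$$y(t)=\frac{(\log(1/t))^{k-1}}{(k-1)!}\,\mathbf 1_{(0,1)}(t).$$
For every integer $n\ge1$, Lemma II.2 gives
$$\big|\operatorname{Tr}P_{i,\gamma_i}(x_1)\cdots P_{i,\gamma_i}(x_n)\big|\le\min_l\operatorname{rank}P_{i,\gamma_i}(x_l)=\sum_j\prod_{l=1}^n\mathbf 1[x_l<t_{ij}].$$
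Expanding the $n$th power of the convolution and using this on each tensor factor yields
$$\operatorname{Tr}X_{\vec\gamma}(t)^n\le\sum_{j_1,\dots,j_k}y\Big(t\Big/\prod_it_{ij_i}\Big)^n,$$
where the sum runs over nonzero $t_{ij_i}$. The integral $\int y^n$ is the multinomial coefficient $(n(k-1))!/((k-1)!)^n\le n^{nk}$. Therefore
$$\int\operatorname{Tr}X_{\vec\gamma}(t)^n\,dt\le n^{nk}\,V(\vec\gamma).\tag{7}$$

Now take $n=\lfloor\alpha\rfloor+1$ and $\zeta(x)=\min\{x,x^{1/n}\}$. For $m>0$, the projections $R(t)=\{K(t)>g(m)\}$ satisfy $\int\operatorname{Tr}R(t)\,dt=m$. Hölder's inequality and (7), used with exponents $1$ and $n$, give
$$\int\operatorname{Tr}R(t)X_{\vec\gamma}(t)\,dt\le n^k\,m\,\zeta\big(V(\vec\gamma)/m\big).$$
On the other hand, $\int\operatorname{Tr}R(t)K(t)\,dt\ge m\,g(m)$. Let $h(t)$ be the Lebesgue measure of $\{\vec\gamma:V(\vec\gamma)>t\}$. Then (6) implies
$$g(m)\le n^k\int_{(0,\infty)^k}\zeta\big(V(\vec\gamma)/m\big)\,d\vec\gamma=n^k\int\zeta'(x)\,h(mx)\,dx.$$
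By Minkowski's inequality,
$$\|g\|_\alpha\le n^k\|h\|_\alpha\int\zeta'(x)\,x^{-1/\alpha}\,dx,$$
and the last integral is finite because $1<\alpha<n$.

Finally, $g_i(t)=\int\mathbf 1[t<T_i(\gamma)]\,d\gamma$, and $y\ge1$ on $(0,e^{-k})$. Hence
$$(g_1*\cdots*g_k)(t)=\int_{V>0}y\big(t/V(\vec\gamma)\big)\,d\vec\gamma\ge h(e^kt).$$
Thus $\|h\|_\alpha\le e^{k/\alpha}\|g_1*\cdots*g_k\|_\alpha$, which completes the proof. ∎

The two states of an $f$-private pair have the same support, and we may restrict to it. The upper bound in Theorem IV.1 then follows from Lemma II.2, Proposition IV.2 and (2).

### B. The lower bound

The measurement below reads the eigenvalue of $\sigma_J^{\otimes k}$ without revealing how it factors over the copies. All factorizations then contribute coherently.

*Proof of the lower bound in Theorem IV.1.* Apply Lemma III.3 to each $f_i$ with the same $J$, obtaining $\mu_{ij}$, $G_i$, $v_i$ and $\rho_i$. Let $B$ be the supremum in the theorem. For $S\subseteq\{1,\dots,k\}$, define
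$$\nu_n=\sum_{\sum_{i\in S}j_i=n}\ \prod_{i\in S}\mu_{ij_i},\qquad H_S(t)=\sum_n\nu_n\,u(2^nt).$$
For $S=\emptyset$ this means $\nu_0=1$ and $H_S=u$.

Let $z_n$ be the component of $\otimes_{i\in S}v_i$ in the eigenspace of $\sigma_J^{\otimes|S|}$ with eigenvalue $2^{-n}$. These vectors are orthogonal and $\|z_n\|^2=4^{-|S|}\nu_n$. Discard the systems outside $S$, and measure in a basis containing the normalized nonzero $z_n$. Since $\otimes_{i\in S}\rho_i\ge\otimes_{i\in S}|v_i\rangle\langle v_i|$, the outcome probabilities satisfy $p_n\ge\|z_n\|^2$ and $q_n=2^{-n}$. It follows that
$$\Big(\sum_n(2^{sn}\nu_n)^\alpha\Big)^{1/\alpha}\le4^kB.$$
Lemma A.1 in the appendix now gives $N_\alpha(H_S)\le C4^kB$.

By Young's inequality, convolution with $u$ increases $N_\alpha$ by at most the factor $1/(s(1-s))$. Moreover,
$$(u+2G_1)*\cdots*(u+2G_k)=\sum_S2^{|S|}\,u^{*(k-1)}*H_S.$$
So $N_\alpha$ of the left side is at most $C^kB$, uniformly in $J$. Let $J\to\infty$ and use (5) and Fatou's lemma. ∎

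As an example, suppose that $f(q)$ is comparable to $q^s(\log(1/q))^{-b}$ near zero, with $b\ge0$. In the variable $x=\log(1/q)$, we are convolving functions that decay like $x^{-b}$. The $k$-fold convolution is at least a constant times $x^{k-1-kb}$ for large $x$. Together with Young's inequality, this shows that $f$ certifies measured Rényi privacy of $k$ copies exactly when
$$b>1-s/k.$$
One copy needs $b>1/\alpha$. By Theorem III.4, sandwiched privacy needs $b>1$.

### C. Breakdown at a prescribed number of copies

These thresholds differ for every $k$. The next result makes the separation quantitative.

**Theorem IV.3.** *Fix $1<\alpha<\infty$, $k\ge1$ and $\epsilon>0$. There is a constant $A=A(\alpha,k,\epsilon)$ such that every dimension $d\ge2$ admits full-rank states with*
$$D_{M,\alpha}(\rho^{\otimes k}\|\sigma^{\otimes k})\le\epsilon,\qquad D_{M,\alpha}(\sigma^{\otimes k}\|\rho^{\otimes k})\le\epsilon,$$
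*and*
$$D_{M,\alpha}(\rho^{\otimes(k+1)}\|\sigma^{\otimes(k+1)})\ge\frac1k\log d-A.$$

*Proof.* Set $J=d-1$, $\sigma=\sigma_J$, $1/p=1-s/k$ and $c=(2^s-1)J^{-1/p}$. The vector
$$|v\rangle=\sum_{j=1}^J\sqrt{c\,2^{-sj}}\,|j\rangle$$
has norm less than one, so $\omega=(1-\langle v|v\rangle)\sigma+|v\rangle\langle v|$ is a state.

Let $g$ belong to $(\omega,\sigma)$ and put $w(t)=t^{-s}u(t)$. By Lemma II.2,
$$g(t)\le\frac1{1+t}+\langle v|(\sigma+t)^{-1}|v\rangle,\qquad\text{so}\qquad t^{1-s}g(t)\le w(t)+c\sum_{j=1}^Jw(2^jt).$$
By Lemma A.1, $t^{1-s}g$ has norm at most $C$ in $L^p(dt/t)$. Since $k/p=k-1+1/\alpha$, Young's inequality gives $\|g^{*k}\|_\alpha\le C^k$. Proposition IV.2 and Lemma II.2 then give $e^{sD_{M,\alpha}(\omega^{\otimes k}\|\sigma^{\otimes k})}\le C^k$, uniformly in $J$.

Let $\rho=(1-\lambda)\sigma+\lambda\omega$ with $0<\lambda<1$. The function $e^{sD_{M,\alpha}}$ is convex in its first argument. Expanding $\rho^{\otimes k}$ and applying data processing to each term, we find
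$$e^{sD_{M,\alpha}(\rho^{\otimes k}\|\sigma^{\otimes k})}\le1+k\lambda C^k.$$
In the other direction, $\sigma\le\rho/(1-\lambda)$ bounds the divergence by $-k\log(1-\lambda)$. Both divergences are therefore at most $\epsilon$ for some $\lambda=\lambda(\alpha,k,\epsilon)>0$.

On $l=k+1$ copies, use the measurement of Section IV-B. Let $R_n$ count the tuples in $\{1,\dots,J\}^l$ with sum $n$. Then $q_n=2^{-n}$ and $p_n\ge(\lambda c)^l2^{-sn}R_n$. The $R_n$ sum to $J^l$, and at most $lJ$ of them are nonzero. By Hölder's inequality,
$$e^{sD_{M,\alpha}(\rho^{\otimes l}\|\sigma^{\otimes l})}\ge(\lambda c)^lJ^l(lJ)^{-s}=\big(\lambda(2^s-1)\big)^l\,l^{-s}J^{s/k}.$$
Take logarithms and use $J\ge d/2$. ∎

The observation in [1], based on [17], is that two channels with measured parameter $\epsilon$ can have joint parameter greater than $2\epsilon$. The case $k=1$ above shows that no finite function of $\epsilon$ and $\alpha$ can replace $2\epsilon$.

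The failure cannot be much worse. The pinching inequality $\rho\le d\,\mathcal P_\sigma(\rho)$ gives $\tilde D_\alpha\le D_{M,\alpha}+s^{-1}\log d$. Since $\tilde D_\alpha$ is additive, logarithmic growth in $d$ is the fastest possible for a fixed number of copies. By Corollary III.2, any decrease of the order restores a dimension-free composition bound.

## V. Extensions

### A. Orders below one and the relative entropy

Theorem III.1 continues through $\alpha=1$ and also applies to the Petz divergence.

**Theorem V.1.** *Let $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, $-1<s<1$ and $\alpha=1/(1-s)$. Then*
$$\max\left\{e^{s\tilde D_\alpha(\rho\|\sigma)},\ \operatorname{Tr}\rho^{1+s}\sigma^{-s}\right\}\le1+c_s\int\Big(g(t)-\frac1{1+t}\Big)t^{-s}\,dt.\tag{8}$$
*For pure $\rho$, both quantities on the left equal the right side.*

*Proof.* The case $s=0$ is trivial. For $s>0$ the right side is that of (3), by (4). The proof of (3) works for every state $\tau$, and $\tau=\rho$ gives the Petz term.

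Let $r=-s\in(0,1)$. Hölder's inequality for Schatten quasi-norms gives
$$\|\rho^{1/2}\sigma^r\rho^{1/2}\|_{1/(1+r)}\le\operatorname{Tr}\rho^{1-r}\sigma^r,$$
so it suffices to treat the Petz term. We use $x^r=c_r\int t^r\big(t^{-1}-(x+t)^{-1}\big)dt$. Its case $x=1$ shows that the right side of (8) is $c_r\int t^r(t^{-1}-g(t))\,dt$.

On the support of $\rho$, let $p_j$ and $\kappa_j(t)$ be the eigenvalues of $\rho$ and $K(t)$ in decreasing order. Then $\kappa_j(t)\le p_j/t$. The trace rearrangement inequality gives $\operatorname{Tr}\rho^{-r}K(t)\ge\sum_jp_j^{-r}\kappa_j(t)$. Therefore
$$\begin{aligned}\operatorname{Tr}\rho^{1-r}\sigma^r&\le c_r\sum_jp_j^{-r}\int t^r\Big(\frac{p_j}t-\kappa_j(t)\Big)dt\\&=\frac{c_r}{1+r}\int\Big(\gamma^{-1-r}-\sum_jp_j^{-r}t_j(\gamma)^{1+r}\Big)d\gamma\\&\le\frac{c_r}{1+r}\int\big(\gamma^{-1-r}-T(\gamma)^{1+r}\big)\,d\gamma\\&=c_r\int t^r\big(t^{-1}-g(t)\big)\,dt.\end{aligned}$$
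The second line integrates $t^r$ over the region $\{\kappa_j(t)\le\gamma<p_j/t\}$, which equals $\{t_j(\gamma)\le t<p_j/\gamma\}$ by Lemma II.2. The third is Jensen's inequality with weights $p_j$. The fourth repeats the region argument for $g$ and $T$. For pure $\rho$, every step is an equality. ∎

The Petz term and the right side of (8) agree at $s=0$. Both are differentiable there, because $g$ is bounded and $0\le g(t)-\frac1{1+t}\le\frac1{t(1+t)}$. Their derivatives must then agree:
$$D(\rho\|\sigma)=\int\Big(g(t)-\frac1{1+t}\Big)dt=\int\frac{E_\gamma(\rho\|\sigma)-(1-\gamma)_+}{\gamma}\,d\gamma.$$
This is Frenkel's formula [5], [6].

### B. Other Rényi divergences

The framework of [1] allows several quantum Rényi divergences. Say that $f$ *certifies* a divergence if that divergence is bounded over all $f$-private pairs.

**Corollary V.2.** *A privacy curve $f$ certifies each divergence below if and only if the stated condition holds.*

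| Divergence | Order | Condition |
|---|---|---|
| Measured | $1<\alpha<\infty$ | $\int_0^1(f(q)/q)^\alpha\,dq<\infty$ |
| Sandwiched | $1<\alpha<\infty$ | $\int_0^1f(q)\,q^{1/\alpha-2}\,dq<\infty$ |
| Petz | $1<\alpha<2$ | $\int_0^1f(q)\,q^{-\alpha}\,dq<\infty$ |
| Geometric | $1<\alpha\le2$ | $\sup_qf(q)/q<\infty$ |

*Proof.* The first two rows follow from Theorem IV.1 with $k=1$ and from Theorem III.4.

For the third row, write the order as $1+s$. Sufficiency follows from (8) and (2). For necessity, take the pair $(\rho,\sigma)$ of Lemma III.3. Put $\sigma'=(1-\eta)\sigma$ and $b(t)=\langle v|(\sigma'+t)^{-1}|v\rangle\ge\eta/(1+t)$. The rank-one resolvent formula gives
$$(\rho+t)^{-1}v=\frac{(\sigma'+t)^{-1}v}{1+b(t)}.$$
Using $\rho^s=c_s\int t^{s-1}\big(I-t(\rho+t)^{-1}\big)dt$, we get the coordinatewise bound
$$(\rho^sv)_j\ge v_j\,c_s\int t^{s-1}\frac{b(t)}{1+b(t)}\,dt\ge v_j\,\eta(1+\eta)^{s-1}\ge\frac\eta2\,v_j.$$
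Hence
$$\operatorname{Tr}\rho^{1+s}\sigma^{-s}=(1-\eta)\operatorname{Tr}\rho^s\sigma^{1-s}+\langle v|\rho^s\sigma^{-s}|v\rangle\ge\frac\eta8\,\Lambda_s(G_J).$$
By (5), this is unbounded in $J$ when the condition fails.

In the last row, the condition is pure differential privacy, which suffices by [1, Section V-B]. For the same pair as above,
$$\operatorname{Tr}\sigma(\sigma^{-1/2}\rho\sigma^{-1/2})^\alpha\ge\eta\,\langle v|\sigma^{-1}|v\rangle^{\alpha-1},\qquad\langle v|\sigma^{-1}|v\rangle=2^{J-2}G_J(2^{-J}).$$
By (5), this is unbounded when $f(q)/q$ is. ∎

Thus the implication from pure privacy in [1] cannot be extended to any weaker privacy curve for the geometric divergence. The same holds for the Petz divergence of order two, which coincides with the geometric one.

## VI. Conclusions

Hypothesis tests bound the sandwiched Rényi divergence by a formula that is exact for pure first states, and we characterized the curves that certify each of four standard notions of Rényi privacy in the ranges listed above. The same analysis supports the preference in [1] for the sandwiched definition: measured privacy of any fixed number of copies gives no dimension-free bound, at the same order, on one more copy.

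Two quantitative questions remain. We do not know the exact supremum in Theorem III.4 for a general curve. The factor $C^k$ in Theorem IV.1 also makes that theorem unsuitable for accounting when each channel has a very small Rényi parameter, and it would be useful to reduce it.

## Appendix: An auxiliary lemma

**Lemma A.1.** *Let $0<s<1$ and $w(t)=\min\{t^{-s},t^{1-s}\}$. There is a constant $C$, depending only on $s$, such that for all $1\le p<\infty$ and all nonnegative sequences $(b_n)$,*
$$\Big\|\sum_nb_n\,w(2^nt)\Big\|_{L^p(dt/t)}\le C\Big(\sum_nb_n^p\Big)^{1/p}.$$

*Proof.* Choose $C$ to bound both $\sup_t\sum_{n\in\mathbb Z}w(2^nt)$ and $\int w(t)\,dt/t$. Both are finite because $w$ decays like a power at zero and at infinity. Hölder's inequality gives
$$\Big(\sum_nb_n\,w(2^nt)\Big)^p\le C^{p-1}\sum_nb_n^p\,w(2^nt).$$
Integrate against $dt/t$. ∎
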